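# A short proof of global convergence for descent iterations of two spectral conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short, self-contained proof of the global convergence theorem of Ghanbari, Ahmad, Alias, and Askaripour for the spectral HS and HS-CD conjugate gradient methods with an Armijo-type line search. If the level set is bounded and the gradient is Lipschitz continuous near it, then $\liminf\|g_k\|=0$ along every infinite sequence of descent iterations. The proof uses one chain of inequalities, the Pythagorean theorem, and one rejected trial step. The original paper asserts that descent is automatic. We show that it is not, and that without it the conclusion can fail. If non-descent directions are replaced by the negative gradient, the same proof needs no descent hypothesis.

**KEYWORDS:** unconstrained optimization, Armijo-type line search, descent direction

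## INTRODUCTION

Conjugate gradient methods store only a few vectors, which makes them a common choice for large problems of the form

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Writing $g_k=g(x_k)$, a spectral conjugate gradient method generates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{2}$$

with step-size $\alpha_k>0$ and direction

$$d_k=\begin{cases}-g_k, & k=1,\\ -\theta_kg_k+\beta_kd_{k-1}, & k\geqslant2.\end{cases} \tag{3}$$

Put $y_k=g_k-g_{k-1}$ and $\Delta_k=-g_k^{\mathrm T}d_k$, so that $d_k$ is a descent direction exactly when $\Delta_k>0$. The parameters of Hestenes and Stiefel (HS) [1] and of Fletcher's conjugate descent (CD) method [2] are

$$\beta_k^{\mathrm{HS}}=\frac{g_k^{\mathrm T}y_k}{d_{k-1}^{\mathrm T}y_k},\qquad \beta_k^{\mathrm{CD}}=\frac{\|g_k\|^2}{\Delta_{k-1}}, \tag{4}$$

where $\|\cdot\|$ is the Euclidean norm.

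The factor $\theta_k$ was brought into conjugate gradient methods by Birgin and Martínez [3]. Zhang et al [4] chose it so that the Fletcher-Reeves (FR) method always descends, and proved convergence with an Armijo-type line search. Spectral CD and CD-DY methods were analysed under Wolfe-type searches in Refs. 5 and 6. Ghanbari et al [7] then introduced the spectral HS method,

$$\beta_k=\begin{cases}\beta_k^{\mathrm{HS}}, & g_k^{\mathrm T}d_{k-1}>0,\\ 0, & g_k^{\mathrm T}d_{k-1}\leqslant0,\end{cases}\qquad \theta_k=1+\frac{|g_k^{\mathrm T}d_{k-1}|}{\Delta_{k-1}}, \tag{5}$$

and the spectral HS-CD method,

$$\beta_k=\begin{cases}\beta_k^{\mathrm{HS}}, & g_k^{\mathrm T}d_{k-1}>0,\\ \beta_k^{\mathrm{CD}}, & g_k^{\mathrm T}d_{k-1}\leqslant0,\end{cases}\qquad \theta_k=1+\frac{g_k^{\mathrm T}d_{k-1}}{\Delta_{k-1}}. \tag{6}$$

Their main result (Theorem 2 of Ref. 7) is that $\liminf\|g_k\|=0$ for both methods under Assumptions 1 and 2 below. Their proof, the only one we know, has five parts: an inductive descent theorem, a step-size lemma taken from Jiang et al [8], a Zoutendijk-type condition, a limiting argument that bounds $\beta_k$, and an expansion of $\|d_k\|^2$.

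The first part is incorrect. Equation (20) of Ref. 7 cancels $(d_{k-1}^{\mathrm T}y_k)\|g_k\|^2$ against $(g_k^{\mathrm T}y_k)(g_k^{\mathrm T}d_{k-1})$, although these generally differ. We show by an example that ascent directions occur and can destroy convergence. The convergence theorem must therefore be read as a statement about descent iterations, which is the setting of its original proof. We prove it for all such iterations, with the original assumptions and parameter ranges. To obtain methods that are always well defined, we restart whenever descent fails. This leaves every descent sequence unchanged.

The simplification comes from one observation. For both methods,

$$\|y_k\|\leqslant\|g_k\|\quad\text{implies}\quad|\beta_k|\Delta_{k-1}\leqslant\|g_k\|^2\leqslant\Delta_k,$$

provided that $\Delta_{k-1}>0$. This replaces the induction and the limiting argument. The Pythagorean theorem then replaces the expansion of $\|d_k\|^2$. The contradiction is reached in the series $\sum\|s_k\|^2$ itself, so no separate Zoutendijk condition is needed.

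The other ingredients are known, and we prove them in full. The recursion (9) and the comparison with the harmonic series follow Dai and Yuan [9], and are also used in Ref. 7. The right triangle behind (9) appears in Powell's discussion of the FR method with exact line searches [10]. That small steps make the HS parameter small was exploited by Gilbert and Nocedal [11]. The estimate from a rejected trial step is the standard one for backtracking [4, 8].

We first state the algorithms and two lemmas. We then prove the theorem, and finally give the example.

## ALGORITHMS AND LEMMAS

The hypotheses on $f$ are those of Ref. 7.

**Assumption 1:** the set $\Omega=\{x\mid f(x)\leqslant f(x_1)\}$ is bounded.

**Assumption 2:** there are a neighbourhood $N$ of $\Omega$ and a constant $L>0$ such that

$$\|g(x)-g(z)\|\leqslant L\|x-z\|\quad\text{for all }x,z\in N. \tag{7}$$

**Algorithm 1 (Spectral HS)**

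Step 1: Fix $\delta_1,\rho\in(0,1)$, $\delta_2>0$, $\epsilon\geqslant0$, and $x_1\in R^n$. Put $k=1$.

Step 2: Stop if $\|g_k\|\leqslant\epsilon$. Otherwise form $d_k$ from (3) and (5).

Step 3 (restart): If $g_k^{\mathrm T}d_k\geqslant0$, replace $d_k$ by $-g_k$.

Step 4: Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\leqslant f(x_k)+\delta_1\alpha g_k^{\mathrm T}d_k-\delta_2\alpha^2\|d_k\|^2. \tag{8}$$

Step 5: Define $x_{k+1}$ by (2), increase $k$ by one, and go to Step 2.

**Algorithm 2 (Spectral HS-CD)** is the same, with (6) in place of (5).

Deleting Step 3 gives the algorithms of Ref. 7. With Step 3 we always have $\Delta_k>0$. Hence all denominators in use are positive, because $d_{k-1}^{\mathrm T}y_k=g_k^{\mathrm T}d_{k-1}+\Delta_{k-1}$. Also, (8) holds for small $\alpha$, because $f(x_k+\alpha d_k)-f(x_k)=-\alpha\Delta_k+o(\alpha)$ and $\delta_1<1$. So both algorithms are well defined.

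Both lemmas concern the ratio

$$r_k=\|d_k\|/\Delta_k,$$

whose reciprocal is the rate at which $f$ decreases per unit length along $d_k$ at $x_k$.

**Lemma 1** *In either algorithm, if $k\geqslant2$ and $\|y_k\|\leqslant\|g_k\|$, then iteration $k$ does not restart, $\|d_k\|\geqslant\|g_k\|$, and*

$$r_k^2\leqslant r_{k-1}^2+\frac1{\|g_k\|^2}. \tag{9}$$

*Proof*: Let $d_k$ be the vector formed in Step 2 and put $a=g_k^{\mathrm T}d_{k-1}$, so that $\Delta_k=\theta_k\|g_k\|^2-\beta_ka$. We claim that

$$|\beta_k|\Delta_{k-1}\leqslant\|g_k\|^2\leqslant\Delta_k. \tag{10}$$

In the CD case of (6), both relations are equalities. In every other case, $\theta_k=1+|a|/\Delta_{k-1}$, and $\beta_k$ is either $0$ or $g_k^{\mathrm T}y_k/(a+\Delta_{k-1})$ with $a>0$. Since $|g_k^{\mathrm T}y_k|\leqslant\|g_k\|^2$, the left inequality holds. It gives the right one:

$$\Delta_k\geqslant\|g_k\|^2+|a|\left(\frac{\|g_k\|^2}{\Delta_{k-1}}-|\beta_k|\right)\geqslant\|g_k\|^2.$$

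Thus there is no restart, and $\|d_k\|\geqslant\|g_k\|$ by the Cauchy-Schwarz inequality.

The component of $d_k$ along $g_k$ has length $\Delta_k/\|g_k\|$. By (3), its component orthogonal to $g_k$ equals that of $\beta_kd_{k-1}$. The Pythagorean theorem gives

$$\|d_k\|^2\leqslant\frac{\Delta_k^2}{\|g_k\|^2}+\beta_k^2\|d_{k-1}\|^2.$$

Dividing by $\Delta_k^2$ and using $|\beta_k|/\Delta_k\leqslant1/\Delta_{k-1}$ from (10), we obtain (9). □

**Lemma 2** *Let Assumptions 1 and 2 hold, and suppose that either algorithm generates an infinite sequence. Then $\sum\|s_k\|^2<\infty$ and $y_k\to0$. Moreover, for all large $k$ with $\alpha_k<1$,*

$$\|s_k\|\geqslant\frac{c}{r_k},\qquad c=\frac{\rho(1-\delta_1)}{L+\delta_2}. \tag{11}$$

*Proof*: By (8), $\delta_2\|s_k\|^2\leqslant f(x_k)-f(x_{k+1})$. So the iterates stay in the compact set $\Omega$, where $f$ is bounded below. Summing gives $\sum\|s_k\|^2<\infty$, and then $y_k\to0$ by (7).

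Put $p=s_k/\rho$. Since $\Omega$ is compact and $s_k\to0$, the segment from $x_k$ to $x_k+p$ lies in $N$ for large $k$. If $\alpha_k<1$, the trial step $\alpha_k/\rho$ violates (8). Together with the mean value theorem and (7), this gives

$$\delta_1g_k^{\mathrm T}p-\delta_2\|p\|^2<f(x_k+p)-f(x_k)\leqslant g_k^{\mathrm T}p+L\|p\|^2.$$

Substituting $g_k^{\mathrm T}p=-\|p\|/r_k$ yields (11). □

## GLOBAL CONVERGENCE PROPERTY

**Theorem 1** *Under Assumptions 1 and 2, every infinite sequence generated by Algorithm 1 or 2 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{12}$$

*In particular, (12) holds for every infinite sequence generated without Step 3 in which all $d_k$ are descent directions.*

*Proof*: Suppose that $\|g_k\|\geqslant\gamma>0$ for all large $k$. By Lemma 2, there is $K\geqslant2$ such that, for $k\geqslant K$, both $\|y_k\|$ and $\|s_k\|$ are less than $\gamma\leqslant\|g_k\|$, and (11) holds whenever $\alpha_k<1$.

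For these $k$, Lemma 1 gives $\|d_k\|\geqslant\gamma>\|s_k\|$, so $\alpha_k<1$. Hence, by (11) and (9),

$$\|s_k\|^2\geqslant\frac{c^2}{r_k^2}\geqslant\frac{c^2}{r_K^2+(k-K)/\gamma^2}.$$

The sum of the right-hand side diverges, contrary to Lemma 2. This proves (12). The last assertion follows because Step 3 does nothing to a descent direction. □

For $\epsilon>0$, it follows that both algorithms stop after finitely many iterations.

**Remark 1** The algorithm statements in Ref. 7 refer to a formula for $d_k$ in which $\theta_k$ is omitted, although the proofs there use (3). Theorem 1 also holds with $\theta_k\equiv1$. Indeed, let $\|y_k\|\leqslant\|g_k\|/2$ and $a=g_k^{\mathrm T}d_{k-1}$. If $a>0$, then $|\beta_k|(a+\Delta_{k-1})\leqslant\|g_k\|^2/2$. If $a\leqslant0$, then $0\leqslant\beta_k\Delta_{k-1}\leqslant\|g_k\|^2$. In both cases

$$\Delta_k=\|g_k\|^2-\beta_ka\geqslant\max\{|\beta_k|\Delta_{k-1},\ \|g_k\|^2/2\}.$$

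So there is no restart, (9) holds, and $\|d_k\|\geqslant\|g_k\|/2$. The proof of Theorem 1 then applies with $\|y_k\|,\|s_k\|<\gamma/2$.

## NUMERICAL EXAMPLE

The following exact calculation shows that descent cannot be dropped from the last assertion of Theorem 1. We prescribe the iterates and gradients first and fit a function to them afterwards. This is a familiar way of building counterexamples [12, 13].

**Proposition 1** *Let $\delta_1>2\delta_2$. There are $f\in C^\infty(R^2)$ and $x_1$ satisfying Assumptions 1 and 2 such that both algorithms, without Step 3 and with $\epsilon$ sufficiently small, generate an infinite sequence with $\inf_k\|g_k\|>0$.*

*Proof*: We arrange that $g_k^{\mathrm T}d_{k-1}>0$ for all $k\geqslant2$, so that (5) and (6) coincide. The first three gradients, and the quantities they determine, are in Table 1. Note that $d_3$ is an ascent direction.

**Table 1** The first three iterations.

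| $k$ | $g_k$ | $g_k^{\mathrm T}d_{k-1}$ | $\theta_k$ | $\beta_k$ | $d_k$ | $\Delta_k$ |
|---|---|---|---|---|---|---|
| 1 | $(-8,0)$ | – | – | – | $(8,0)$ | $64$ |
| 2 | $(8,16)$ | $64$ | $2$ | $3$ | $(8,-32)$ | $448$ |
| 3 | $(0,-1)$ | $32$ | $15/14$ | $17/480$ | $(17/60,\,-13/210)$ | $-13/210$ |

Let $v=(g_3^{\mathrm T}d_3/\|d_3\|^2)\,d_3$, which is a positive multiple of $d_3$. For $k\geqslant4$, take $g_k=2v$ if $k$ is even and $g_k=v$ if $k$ is odd. Whenever $g_k$ is a positive multiple of $d_{k-1}$ and $d_{k-1}^{\mathrm T}y_k\neq0$, we have $\beta_k^{\mathrm{HS}}d_{k-1}=g_k$, and so

$$d_k=(1-\theta_k)g_k=\frac{g_k^{\mathrm T}d_{k-1}}{g_{k-1}^{\mathrm T}d_{k-1}}\,g_k.$$

By induction, for $k\geqslant4$ we get $d_k=4v$ if $k$ is even and $d_k=v/2$ if $k$ is odd.

Put $x_1=0$, $f_1=0$, and

$$x_{k+1}=x_k+d_k,\qquad f_{k+1}=f_k+\delta_1g_k^{\mathrm T}d_k-\delta_2\|d_k\|^2.$$

For $k\geqslant4$, the increments of $f_k$ alternate between $8(\delta_1-2\delta_2)\|v\|^2$ and $(2\delta_1-\delta_2)\|v\|^2/4$. Both are positive, so $f_k\to\infty$. The first coordinates of the $d_k$ have a positive lower bound, so the $x_k$ are more than $2\eta$ apart for some $\eta>0$.

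Choose a smooth $\phi:R^2\to[0,1]$ that equals $1$ near $0$ and vanishes for $\|x\|\geqslant\eta$, and define

$$f(x)=\|x\|^2+\sum_{k\geqslant1}\phi(x-x_k)\left[f_k+g_k^{\mathrm T}(x-x_k)-\|x\|^2\right].$$

Then $f$ is smooth, $f(x_k)=f_k$, and $\nabla f(x_k)=g_k$. Within distance $\eta$ of $x_k$ we have $f(x)\geqslant\min\{\|x\|^2,\ f_k-\eta\|g_k\|\}$, and outside these discs $f(x)=\|x\|^2$. Since the $g_k$ are bounded, $f(x)\to\infty$ as $\|x\|\to\infty$. Thus Assumption 1 holds, and Assumption 2 holds on any open disc containing $\Omega$.

The step $\alpha=1$ satisfies (8) with equality at every iteration, and $\|g_k\|\geqslant\|v\|>0$ for all $k$. Hence both algorithms generate exactly this sequence when $\epsilon<\|v\|$. □

Keeping only the first three terms of the sum defining $f$ shows that descent can fail for every admissible choice of $\delta_1$, $\delta_2$, and $\rho$.

## CONCLUSIONS

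Under Assumptions 1 and 2, the convergence theorem of Ref. 7 holds for all descent iterations of both methods, and it follows from two elementary lemmas. Without descent the statement is false in general. With a restart at non-descent directions, both methods are well defined and globally convergent under the same two assumptions.
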